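# The Exact Policy Switching Cost of Gap-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

UCB-Advantage has regret of order $\log K/\Delta_{\min}$, plus a gap-free term, over $K$ episodes of a tabular Markov decision process (MDP). Its gap-dependent switching bound charges $H\log K$ switches to every optimal state-action-step triple (Zheng, Zhang and Xue, 2025). We ask how many switches such a regret guarantee forces on a given MDP, and we find the answer with its exact leading constant.

Call a triple *noisy* if the optimal value of its next state has positive variance. For i.i.d. initial states, the optimal switching cost is $(\tau_1+o(1))\log K/\log\log K$. Here $\tau_1$ is the length of the shortest path of optimal policies that visits every noisy triple such policies can reach. When $\tau_1=0$, the cost drops to $(\tau_2+o(1))\log_2\log K$ for a second path length $\tau_2$, which is optimal under a mild condition. On zero-variance MDPs, requiring regret of order $\Delta_{\min}^{-\alpha}$ changes the base $2$ to $1+\alpha$. One wrapper attains these constants on all MDPs simultaneously and preserves the regret guarantee of the algorithm it wraps. A variant handles adversarial initial states.

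## 1 Introduction

An agent in reinforcement learning (RL) pays regret when it acts suboptimally. In many applications it also pays for every change to its deployed policy. We study these two costs in episodic tabular MDPs with $S$ states, $A$ actions, $H$ steps per episode and $K$ episodes. Let $T=KH$.

Both costs can be small on benign MDPs. Write $\Delta_{\min}$ for the minimum suboptimality gap and $\mathbb Q^\star$ for the maximum conditional variance. Zheng, Zhang and Xue (2025) showed that UCB-Advantage (Zhang, Zhou and Ji, 2020), with reference accuracy $\beta$, has expected regret

$$
O\left(\frac{(\mathbb Q^\star+\beta^2H)H^3SA\log(SAT)}{\Delta_{\min}}+\frac{H^8S^2A\log^2(SAT)}{\beta^2}\right).\tag{1}
$$

They also bounded its local switching cost. On a fixed MDP with set of optimal triples $D_{\rm opt}$, the leading term is

$$
O\big(H|D_{\rm opt}|\log T\big).\tag{2}
$$

The best subsequent local bound, by Zhang, Xue and Zheng (2026), has the same leading term.

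The two bounds depend on the MDP in different ways. Variance appears in (1) but not in (2), and (2) charges for exactly those actions that cause no regret. This suggests the following question.

*On a given MDP, how many policy switches does a gap-dependent regret guarantee force, and which optimal actions are responsible for them?*

A guarantee such as (1) also applies to the nearby MDPs in which a tie between optimal actions is slightly broken. The learner must therefore keep checking its ties. The cost of doing so is not a sum over actions, because one policy visits many triples and one triple can be reached by many policies. Ties also differ in how hard they are to check. An advantage of $\varepsilon$ can stay hidden for $\varepsilon^{-2}$ samples at a noisy triple, but for only $\varepsilon^{-1}$ samples at any other.

**Summary of our contributions.**

- **Instance-wise lower bounds.** We identify two scales, $\log K/\log\log K$ and $\log\log K$. The conditional variances determine which one applies, and the constant at each scale is the length of a shortest covering path (Theorem 3.1). The results hold for both local and global switching.

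- **Matching upper bounds.** A wrapper attains these constants without knowing the MDP (Theorem 3.2). Applied to UCB-Advantage, it preserves (1). For adversarial initial states, a variant replaces (2) by at most $(|D_{\rm opt}|-HS+o(1))\log K/\log\log K$, a gain of order at least $H\log\log K$ (Theorem 3.3).

- **The price of adapting to variance.** Zheng et al. observed that tuning $\beta$ gives regret of order $\Delta_{\min}^{-1/2}$ or $\Delta_{\min}^{-1/3}$ when $\mathbb Q^\star=0$. We show that a uniform guarantee of order $\Delta_{\min}^{-\alpha}$ costs $\log\log K/\log(1+\alpha)$ local switches per tie on such MDPs. At $\alpha=0$ the cost rises to $\Omega(\log K/\log\log K)$.

The results are asymptotic in $K$ for each fixed MDP, in the sense of Lai and Robbins (1985).

## 2 Preliminaries

**Tabular episodic MDP.** Let $H\ge2$. A *node* is a pair $(s,h)$ and a *triple* is $x=(s,a,h)$. Each triple has a next-state distribution $\mathbb P_x$ and a deterministic reward $r(x)\in[0,1]$, revealed when $x$ is visited. After step $H$ the process enters a single terminal node.

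The algorithm knows $K$ and may randomize. As in $Q$-learning, it selects a deterministic policy $\pi^k$ before seeing the initial state $s_1^k$. With the usual value functions,

$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k).$$

**Gaps and variances.** Let $\Delta(x)=V_h^\star(s)-Q_h^\star(s,a)$. The smallest positive gap is $\Delta_{\min}$, which is $\infty$ if there is none. The set of optimal actions at $(s,h)$ is $\mathcal A_h^\star(s)$. Let $\mathbb V_x$ be the variance of $V^\star_{h+1}$ under $\mathbb P_x$, and let $\mathbb Q^\star=\max_x\mathbb V_x$. A triple is *noisy* if $\mathbb V_x>0$.

**Definition 2.1.** Let $p\ge1$ and $\alpha\in(0,1]$. An algorithm is *$(p,\alpha)$-good* if there is a constant $C$ such that, for all $K\ge3$, all MDPs of size $(S,A,H)$ and all choices of initial states,

$$
\mathbb E[\mathrm{Regret}(K)]\le
\begin{cases}
C\left(\log^pK/\Delta_{\min}+\log^CK\right),&\alpha=1,\\[2pt]
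C\left(\mathbb Q^\star\log^pK/\Delta_{\min}+\log^CK/\Delta_{\min}^{\alpha}\right),&\alpha<1.
\end{cases}\tag{3}
$$

By (1), UCB-Advantage with fixed $\beta$ is $(1,1)$-good. Zhang, Xue and Zheng (2026) bound the regret of UCB-Bernstein+ by a constant depending on $S,A,H$ times

$$\inf_{\beta\in(0,H]}\left\{(\mathbb Q^\star+\beta^2)\log K/\Delta_{\min}+\log^2K/\beta\right\}.$$

Hence that algorithm is $(1,1/3)$-good. Both algorithms always make $O(\log K)$ switches.

**Policy switching cost.** Let $N_{\rm switch}=\sum_{k<K}\mathsf d(\pi^k,\pi^{k+1})$. For the *local* cost, $\mathsf d(\pi,\pi')$ counts the nodes at which the two policies differ. For the *global* cost, $\mathsf d(\pi,\pi')=\mathbb I[\pi\ne\pi']$. Our statements hold for either choice unless we specify one.

**Covering paths.** Fix an initial distribution $\mu$. A policy is *optimal* if it has zero expected regret under $\mu$. A policy *covers* a triple if it visits that triple with positive probability. A triple is *reachable* if some policy covers it.

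Let $D^\star$ be the set of triples with $h<H$ that some optimal policy covers, and let $D^\star_{\rm noisy}$ be its noisy part. An optimal policy is *resting* if it covers all of $D^\star_{\rm noisy}$.

A *path* is a nonempty sequence of optimal policies. Its length is the sum of $\mathsf d$ over consecutive pairs. It covers a set if every element is covered by one of its policies.

**Definition 2.2.** The constant $\tau_1$ is the minimum length of a path covering $D^\star_{\rm noisy}$. If $\tau_1=0$, so that resting policies exist, then $\tau_2$ is the minimum length of a path that covers $D^\star$ and starts and ends at resting policies.

We also set $\alpha_{\mathcal M}=1$ if the MDP $\mathcal M$ has a reachable noisy triple, and $\alpha_{\mathcal M}=\alpha$ otherwise.

**Definition 2.3.** The MDP has *headroom* if all its rewards are below $1$ and some state is unreachable at every step $h\ge2$.

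Headroom ensures that a transition could lead somewhere better than it has so far. Any MDP acquires headroom when we halve its rewards and add an idle state, and this changes neither $\tau_1$ nor $\tau_2$.

## 3 Main Results

### 3.1 Instance-Wise Lower Bounds

**Theorem 3.1.** Fix $\mathcal M$, a $(p,\alpha)$-good algorithm and $\eta>0$. Let the initial states be i.i.d. from $\mu$. The following hold with probability tending to one as $K\to\infty$.

(a) We have
$$N_{\rm switch}\ge(1-\eta)\,\frac{\tau_1\log K}{p\log\log K}.$$

(b) If $\tau_1=0$ and $\mathcal M$ has headroom, then
$$N_{\rm switch}\ge(1-\eta)\,\frac{\tau_2\log\log K}{\log(1+\alpha_{\mathcal M})}.$$

(c) Suppose that $\mathcal M$ has headroom and no reachable noisy triple, and that the second line of (3) holds with $\alpha=0$. Then $N_{\rm switch}\ge c\,\tau_2\log K/\log\log K$ for a constant $c>0$.

The proof is in Section 4. For the local cost, the constants often reduce to a count of ties. Define

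$$\kappa=\sum_{(s,h)\text{ occurring in }D^\star}\big(|\mathcal A_h^\star(s)|-1\big)\le|D_{\rm opt}|-HS.$$

A triple of $D^\star$ is *tied* if its node has more than one optimal action.

**Proposition 3.1.** For the local cost, $\tau_1\le\kappa$, with equality if every tied triple is noisy. If $D^\star_{\rm noisy}$ is empty, then $\tau_2=\kappa$.

The proof is in Appendix E, which also shows that computing $\tau_1$ is NP-hard in general.

### 3.2 Matching Upper Bounds

For an algorithm $\mathcal B$, let $R_{\mathcal B}(\mathcal M)$ be its expected regret on $\mathcal M$ under the worst choice of initial states.

**Theorem 3.2.** For every algorithm $\mathcal B$, $p\ge1$ and $\alpha\in(0,1]$, the wrapper of Appendix C.1 with the path scheduler has the following properties.

(a) For every MDP and every choice of initial states, its expected regret is at most

$$
R_{\mathcal B}(\mathcal M)+o(1)\left[\min\left\{\frac{\log^pK}{\Delta_{\min}},\ \Big(\frac{\mathbb Q^\star}{\Delta_{\min}}+\frac1{\Delta_{\min}^{\alpha}}\Big)\log^pK,\ \sqrt{K\log^pK}\right\}+\log^{p+1}K\right].\tag{4}
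$$

The $o(1)$ is uniform over MDPs of size $(S,A,H)$. In particular, the wrapper is $(p,\alpha)$-good whenever $\mathcal B$ is.

(b) Fix $\mathcal M$, and let the initial states be i.i.d. from a fixed $\mu$. For all large $K$, with probability at least $1-e^{-(\log\log K)^2/4}$,

$$
N_{\rm switch}\le
\begin{cases}
(1+o(1))\,\dfrac{\tau_1\log K}{p\log\log K},&\tau_1>0,\\[10pt]
\dfrac{\tau_2\log\log K}{\log(1+\alpha_{\mathcal M})}+O(1),&\tau_1=0.
\end{cases}
$$

The failure probability is smaller than every power of $1/\log K$. Thus (b) also holds in expectation when $\mathcal B$ is UCB-Advantage or UCB-Bernstein+.

**An example.** Take $H=2$, $p=1$, one initial state with two actions, and an idle state. A *sure* action leads to reward $1/4$. A *coin* leads to reward $0$ or $1/2$ with equal probability. The three MDPs below have the same $Q^\star$, and so the same $D_{\rm opt}$.

| Tied actions | Constants | Optimal switching cost, up to $1+o(1)$ |
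|---|---|---|
| coin, coin | $\tau_1=1$ | $\log K/\log\log K$ |
| coin, sure | $\tau_1=0,\ \tau_2=2$ | $2\log_2\log K$ |
| sure, sure | $\tau_1=0,\ \tau_2=1$ | $\log\log K/\log(1+\alpha)$ |

**Key ideas of the proof.** A short survey guesses which actions are optimal and which triples are noisy. The wrapper then walks back and forth along a shortest covering path, with increasingly long rests at its ends. It tests its guess throughout and hands control to $\mathcal B$ if a test fails.

Because the tests are repeated, each needs only low confidence. Nearly the whole factor $\log^pK$ in the regret budget can then be spent on longer rests. At a triple believed to have zero variance, the test checks that all observed successors have the same value. Their probabilities are then irrelevant, and sampling is needed only to detect an unseen successor. This produces the second scale.

### 3.3 Adversarial Initial States

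Compute $\kappa$ for a distribution $\mu$ with full support, and write $\kappa=\kappa_1+\kappa_0$. Here $\kappa_1$ is the contribution of the nodes from which optimal actions can lead to a triple of $D^\star_{\rm noisy}$, including a triple at the node itself.

**Theorem 3.3.** The wrapper with the local scheduler satisfies (4). For fixed $\mathcal M$, all large $K$ and every adaptive choice of initial states, with probability at least $1-e^{-(\log\log K)^2/4}$, its local switching cost is at most

$$
(1+o(1))\,\frac{\kappa_1\log K}{p\log\log K}+\frac{\kappa_0\log\log K}{\log(1+\alpha)}+O(1).
$$

**Comparisons with existing works.** This is the setting of (2). With $p=\alpha=1$ and $\mathcal B$ equal to UCB-Advantage, the added regret in (4) is of smaller order than (1). Compared with (2), the switching bound has no factor $H$, is divided by $\log\log K$, and counts only surplus optimal actions.

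An adversary may draw the initial states i.i.d. Theorem 3.1 and Proposition 3.1 therefore show that the leading constant is optimal in two cases: when every tied triple is noisy, and when $\mathbb Q^\star=0$ with headroom.

## 4 Proof of Theorem 3.1

**Notations.** Constants in this section may depend on $\mathcal M$, $\mu$ and the algorithm, but not on $K$. The words "optimal" and "covers" refer to $\mathcal M$. Let $n_x(t)$ count the episodes $k\le t$ whose policy covers $x$. Set

$$t_0=\big\lceil e^{(\log\log K)^2}\big\rceil,\qquad\lambda=\lceil\log^pK\cdot\log\log K\rceil.$$

Every fixed power of $\log K$ is $t_0^{o(1)}$.

**Step 1: Breaking a tie.** Fix $x=(s,a,h)\in D^\star$. We use two families $\mathcal M_\varepsilon$. Each is obtained from an MDP $\mathcal M_0$ by replacing $\mathbb P_x$ with $\mathbb P_x^\varepsilon$. Write $\mathbf 1_u$ for the point mass at $u$.

- *Tilt*, for noisy $x$. Let $\mathcal M_0=\mathcal M$. Choose $s^+,s^-$ in the support of $\mathbb P_x$ with $V_{h+1}^\star(s^+)>V_{h+1}^\star(s^-)$. Put $\mathbb P_x^\varepsilon=\mathbb P_x+\varepsilon(\mathbf 1_{s^+}-\mathbf 1_{s^-})$.

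- *Leak*, under headroom. Let $z$ be the unreachable state. In $\mathcal M_0$, every unreachable triple has reward $1$ and, before step $H$, moves to $z$. Put $\mathbb P_x^\varepsilon=(1-\varepsilon)\mathbb P_x+\varepsilon\mathbf 1_z$.

In both cases, the interaction with $\mathcal M_0$ has the same law as the interaction with $\mathcal M$.

**Lemma 4.1.** There is $c>0$ such that the following hold for all small $\varepsilon>0$.

(a) $\Delta_{\min}(\mathcal M_\varepsilon)\ge c\varepsilon$.

(b) A policy that does not cover $x$ has expected regret at least $c\varepsilon$ in $\mathcal M_\varepsilon$.

(c) $\chi^2(\mathbb P_x\|\mathbb P_x^\varepsilon)$ is $O(\varepsilon^2)$ for a tilt and $O(\varepsilon)$ for a leak.

(d) For a leak, if $\mathcal M$ has no reachable noisy triple, then $\mathbb Q^\star(\mathcal M_\varepsilon)=O(\varepsilon)$.

*Proof.* (a) An episode visits $x$ at most once, so the values of each deterministic policy are affine in $\varepsilon$. There are finitely many such policies. Hence every gap is a nonnegative affine function of $\varepsilon$ on some interval $[0,\varepsilon_0]$. Near zero it either vanishes identically or is at least $c\varepsilon$.

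(b) Such a policy has the same value in $\mathcal M_\varepsilon$ as in $\mathcal M_0$. Now take an optimal policy that covers $x$ and is greedy for $\mathcal M_0$ after step $h$. Its value increases by its probability of visiting $x$ times $(\mathbb P_x^\varepsilon-\mathbb P_x)V_{h+1}^\star$, with $V^\star$ computed in $\mathcal M_0$. This is a positive multiple of $\varepsilon$. For a leak, positivity follows from $V_{h+1}^\star(z)=H-h>\mathbb P_xV_{h+1}^\star$.

(c) The two divergences equal $\varepsilon^2/\mathbb P_x^\varepsilon(s^+)+\varepsilon^2/\mathbb P_x^\varepsilon(s^-)$ and $\varepsilon/(1-\varepsilon)$.

(d) All variances vanish in $\mathcal M_0$, and the optimal values change by at most $H\varepsilon$. The variance is thus at most $H^2\varepsilon$ at $x$ and at most $H^2\varepsilon^2$ elsewhere. ∎

**Step 2: Every triple must be revisited.**

**Lemma 4.2.** There is $C_1$ such that the following hold in $\mathcal M$, for large $K$ and integers $m,t$ with $t_0\le m\le t/2$ and $t\le K$.

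(a) If $x\in D^\star_{\rm noisy}$, then $\Pr(n_x(t)\le m)^2\le C_1m\log^pK/t$.

(b) Under headroom, if $x\in D^\star$, then $\Pr(n_x(t)\le m)^2\le C_1m^{1+\alpha_{\mathcal M}}\log^{C_1}K/t$. This includes the case $\alpha=0$.

*Proof.* For (a), use the tilt with $\varepsilon=m^{-1/2}$. For (b), use the leak with $\varepsilon=1/m$. Let $B$ be the right side of (3) for $\mathcal M_\varepsilon$. Lemma 4.1(a), Lemma 4.1(d) and $m\ge t_0$ give, respectively,

$$B=O(\varepsilon^{-1}\log^pK)\qquad\text{and}\qquad B=O(\varepsilon^{-\alpha_{\mathcal M}}\log^{C_1}K).$$

Let $E=\{n_x(t)\le m\}$. On $E$, at least $t/2$ policies fail to cover $x$. By Lemma 4.1(b), $\Pr_\varepsilon(E)\le2B/(c\varepsilon t)$.

Draw in advance an i.i.d. list of next states for every triple. The event $E$ is determined by the first $m$ entries of the list for $x$, together with randomness whose law does not depend on $\varepsilon$. Let $Z$ be the likelihood ratio of these entries under $\mathbb P_x$ relative to $\mathbb P_x^\varepsilon$. By Cauchy–Schwarz,

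$$
\Pr\nolimits_0(E)^2=\mathbb E_\varepsilon[Z\,\mathbb I_E]^2\le\big(1+\chi^2(\mathbb P_x\|\mathbb P_x^\varepsilon)\big)^m\Pr\nolimits_\varepsilon(E).
$$

The first factor is $O(1)$ by Lemma 4.1(c). Substituting $B$ and $\varepsilon$ proves both claims. ∎

**Step 3: The first scale.** In $\mathcal M$, every non-optimal policy has expected regret bounded away from zero. By (3) and Markov's inequality, the event

$$\mathcal E=\{\text{at most }t_0\text{ episodes use a non-optimal policy}\}$$

has probability $1-o(1)$.

Consider a window of episodes $(u,v]$ with $u\ge t_0$ and $v\ge4u$. Say that it *serves* a set $D$ if $n_x(v)>2u$ for all $x\in D$. At most $u$ of the episodes counted by $n_x(v)$ precede the window, and on $\mathcal E$ at most $u$ are non-optimal. So, on $\mathcal E$, the optimal policies played in a window that serves $D$ form a path covering $D$. The path is nonempty because $v-u>t_0$. By the triangle inequality, its length is at most the switching cost inside the window.

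By Lemma 4.2(a), a window $(u,\lambda u]$ serves $D^\star_{\rm noisy}$ with probability $1-o(1)$, uniformly in $u$. Between $t_0$ and $K$ there are $(1-o(1))\log K/(p\log\log K)$ disjoint windows of this form. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of them serve $D^\star_{\rm noisy}$. Each of these costs at least $\tau_1$, which proves (a).

For (c), use windows of ratio $\lceil\log^{C_1+1}K\rceil$. By Lemma 4.2(b), each serves $D^\star$ with probability $1-o(1)$. All optimal policies are resting in this case, so each serving window costs at least $\tau_2$. The same count proves (c).

**Step 4: The second scale.** We may assume that the integer $\tau_2$ is positive. Fix $\gamma>1+\alpha_{\mathcal M}$. A *buffer* consists of $\tau_2$ consecutive windows of ratio $\lambda$. A *block* consists of a buffer, a window $(u,\lceil u^\gamma\rceil]$, and a second buffer.

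By Lemma 4.2, with probability $1-o(1)$ the middle window serves $D^\star$ and all buffer windows serve $D^\star_{\rm noisy}$. On $\mathcal E$, such a block costs at least $\tau_2$:

- If one buffer contains no resting policy, each of its $\tau_2$ windows contains two distinct policies.
- Otherwise, the optimal policies played from a resting policy in the first buffer to one in the second form a path covering $D^\star$.

A block starting at $v\ge t_0$ ends at $v^{\gamma+o(1)}$. Since $\log\log t_0=o(\log\log K)$, there are $(1-o(1))\log\log K/\log\gamma$ disjoint blocks. Applying Markov's inequality as in Step 3 and taking $\gamma$ close to $1+\alpha_{\mathcal M}$ proves (b). ∎

## 5 Conclusion

The switching cost forced by a gap-dependent regret guarantee is governed by how optimal policies cover the noisy triples. We determined its scale and leading constant for i.i.d. initial states, assuming headroom for the lower bound at the second scale.

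For adversarial initial states, our constant is exact in the two cases of Section 3.3, and mixed noise patterns remain open. The wrapper stores an empirical model and needs very large $K$. It would be useful to attain the same constants with model-free memory and a moderate burn-in.

## References

- Agrawal, Hegde and Teneketzis (1988). Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automatic Control*.
- Bai, Xie, Jiang and Wang (2019). Provably efficient Q-learning with low switching cost. arXiv:1905.12849.
- Chen, Zhou, Zhang, Fazel and Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- Gao, Han, Ren and Zhou (2019). Batched multi-armed bandits problem. arXiv:1904.01763.
- Jin, Xu, Xiao and Gu (2021). Double explore-then-commit: asymptotic optimality and beyond. arXiv:2002.09174.
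- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore and Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Perchet, Rigollet, Chassang and Snowberg (2016). Batched bandit problems. arXiv:1505.00369.
- Qiao, Yin, Min and Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. arXiv:2202.06385.
- Simchi-Levi and Xu (2023). Phase transitions in bandits with switching constraints. *Management Science*.
- Simchowitz and Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Tuynman and Degenne (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.
- Velegkas, Yang and Karbasi (2022). The best of both worlds: reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491.
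- Yang, Yang and Du (2021). Q-learning with logarithmic regret. *AISTATS*.
- Zhang, Xue and Zheng (2026). Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.
- Zhang, Zheng and Xue (2025). Gap-dependent bounds for federated Q-learning. *ICML*.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zheng, Zhang and Xue (2025). Gap-dependent bounds for Q-learning using reference-advantage decomposition. *ICLR*. arXiv:2410.07574.

## Appendix A. Related Work

**Gap-dependent regret.** Logarithmic bounds are known for model-based methods (Simchowitz and Jamieson, 2019; Chen et al., 2025) and for $Q$-learning (Yang et al., 2021; Zheng et al., 2025). We treat a bound of this kind as a constraint and minimize switching under it.

**RL with low switching cost.** Bai et al. (2019) introduced the local cost. Qiao et al. (2022) obtained $O(HSA\log\log T)$ switches with $\sqrt T$ regret. Theorem 3.1(a) rules out that switching rate for good algorithms whenever $\tau_1>0$. Velegkas et al. (2022) combined logarithmic regret with logarithmic switching under function approximation. Zhang, Zheng and Xue (2025) obtained a global cost with leading term $H^2\log T$ under additional structure on the optimal policies. To our knowledge, no earlier work gives matching instance-wise constants.

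**Bandits with few switches.** Block schedules go back to Agrawal et al. (1988). The closest lower bounds are those of Perchet et al. (2016) and Gao et al. (2019). The latter show that $\Omega(\log T/\log\log T)$ batches are needed for a uniform gap-dependent guarantee, and our use of one perturbation per time scale follows them. Jin et al. (2021) obtain boundedly many batches for a fixed positive gap. Tuynman and Degenne (2025) prove instance-dependent batch bounds for pure exploration.

Two parts of our algorithm have precedents. Simchi-Levi and Xu (2023) traverse a shortest Hamiltonian path of arms back and forth, for minimax regret. Estimating the instance, monitoring the estimate and falling back on a safe algorithm is the plan of Lattimore and Szepesvári (2017). The covering constants, the separation by conditional variance and the dependence on $\alpha$ are new here.

## Appendix B. General Lemmas

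**Lemma B.1.** The empirical distribution $P_n$ of $n$ independent draws from a distribution $P$ on $S$ points satisfies $\Pr(\|P_n-P\|_1\ge y)\le2^Se^{-ny^2/2}$.

**Lemma B.2.** Suppose each of $n$ trials succeeds with conditional probability at least $\rho$. Then fewer than $n\rho/2$ succeed with probability at most $e^{-n\rho/8}$.

The first lemma is Hoeffding's inequality with a union bound over subsets. The second is the Chernoff bound. We also use the standard identity that the expected regret of an episode is the expected sum of the gaps it visits (Yang et al., 2021).

## Appendix C. Proof of Theorem 3.2

### C.1 Algorithm details

Set

$$
\omega=\lceil\log\log K\rceil,\quad n_0=\omega^5\lceil\log K\rceil,\quad\Lambda=\lfloor\omega^{-9}\log^pK\rfloor,\quad L=\lfloor\omega^{-2H-2}\Lambda\rfloor.
$$

Then $\log L=(p-o(1))\log\log K$, and $L$ eventually exceeds every fixed power of $\omega$. For $K$ below a threshold depending only on $S,A,H,p$, the wrapper simply runs $\mathcal B$. All updates take place between episodes.

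**Survey.** Let $\hat{\mathbb P}_x$ be the empirical distribution of the first $n_0$ transitions from $x$. Subsequent transitions from $x$ are its *later samples*.

A triple is *finished* once it has $n_0$ samples and all nodes in the support of $\hat{\mathbb P}_x$ are finished. A node is finished once all its triples are, and the terminal node is always finished. An unfinished node plays its first unfinished action. An episode is a *survey episode* if it starts at an unfinished node, and a *tour episode* otherwise.

The gaps $\hat\Delta$ of the empirical MDP can be computed at finished nodes, and its variances $\hat{\mathbb V}$ at finished triples. A triple is

- a *candidate* if $\hat\Delta(x)\le1/(2\omega)$;
- *marked* if $\hat{\mathbb V}_x>1/(2\omega)$.

A *scheduler* assigns a candidate action to every finished node.

**Tests.** For a finished initial state $s$, let $C_s$ be the set of triples reachable from $s$ under $\hat{\mathbb P}$ using only candidate actions. Consider a kernel $P'$ on $C_s$ with $\operatorname{supp}P'_x\subseteq\operatorname{supp}\hat{\mathbb P}_x$. Let $Q',V'$ be its optimal values when only candidates are allowed. Its *defect* $f(P')$ is the largest of the following numbers:

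- $V'_h(u)-Q'_h(u,a)$, for $(u,a,h)\in C_s$;
- $V'_{h+1}(u')-V'_{h+1}(u'')$, for unmarked $x\in C_s$ at step $h$ and $u',u''\in\operatorname{supp}\hat{\mathbb P}_x$.

For $m\in\{n_0,2n_0,4n_0,\dots\}$, test $(s,m)$ is run after the $(\Lambda m)$-th tour episode from $s$. If some finished triple is marked, set $b=1$ and $w_m=\omega^2/\sqrt m$. Otherwise set $b=\alpha$ and $w_m=0$. The test requires that:

1. Every marked triple of $C_s$ has at least $m$ later samples.
2. Every unmarked triple of $C_s$ with $h<H$ has at least $m^{1/(1+b)}$ later samples.
3. $f(P^{(m)})\le w_m$. Here $P^{(m)}_x$ is the empirical distribution of the first $m$ later samples if $x$ is marked, and is $\hat{\mathbb P}_x$ otherwise.

**Alarm.** The wrapper raises an alarm if any of the following occurs:

- The number of survey episodes exceeds $\omega^3n_0$.
- A later sample of some $x$ falls outside $\operatorname{supp}\hat{\mathbb P}_x$.
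- A test fails.

It then runs a fresh copy of $\mathcal B$ for all remaining episodes. A test is run only if no alarm has occurred.

**Time scales.** The *slow sequence* is $t_j=L^j$. The *$b$-fast sequence* is $t_1=L$, $t_{j+1}=\lceil2t_j^{1+b}\rceil$. Both at least double at each step. Their numbers of terms in $[1,K]$ are at most, respectively,

$$
\frac{\log K}{\log L}\qquad\text{and}\qquad1+\frac{\log\log K}{\log(1+b)}.\tag{5}
$$

**Path scheduler.** Each node keeps one fixed candidate action from the time it finishes. After episode $\omega^3n_0$, the scheduler takes control of the nodes that are then finished. It solves the problems of Definition 2.2 over assignments of candidate actions to these nodes. For this it uses $\hat{\mathbb P}$ and the finished initial states, and it treats marked triples as noisy.

If the resulting $\tau_1$ is positive, it takes a shortest path for $\tau_1$ and the slow sequence. Otherwise it takes a shortest path for $\tau_2$ and the $b$-fast sequence. By the triangle inequality, the path needs at most $HSA+2$ policies.

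*Sweep $j$* traverses the path, playing each policy for $t_j$ episodes. It then rests at the last policy for $t_{j+1}$ episodes. Consecutive sweeps run in opposite directions. In the slow case, when $j\in\{1,2,4,\dots\}$, at most $HSA$ interior policies are inserted. They are chosen so that the sweep covers $C_s$ for every initial state $s$ used in the computation.

### C.2 Key lemmas

Draw all next states in advance, so that $\hat{\mathbb P}$, the candidates and the marks are defined at every triple. The later samples are independent of $\hat{\mathbb P}$. By Lemma B.1, the event

$$\mathcal G=\{\|\hat{\mathbb P}_x-\mathbb P_x\|_1\le\omega^{-2}\text{ for all }x\}$$

has probability at least $1-1/K$.

**Lemma C.1.** On $\mathcal G$, the estimates $\hat\Delta(x)$ and $\hat{\mathbb V}_x$ are within $1/(4\omega)$ of their true values. In particular, every optimal action is a candidate, and $\mathbb Q^\star\ge1/(4\omega)$ if any triple is marked.

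*Proof.* Backward induction gives $|\hat Q-Q^\star|\le H^2\omega^{-2}$. Gaps therefore differ by at most $2H^2\omega^{-2}$. Comparing first and second moments shows that variances differ by at most $7H^3\omega^{-2}$. Both errors are at most $1/(4\omega)$ for large $K$. ∎

For a kernel $P'$ as in the tests, define

$$
\varepsilon_s=\max_{x\in C_s}\Delta(x),\qquad
q_s=\max_{x\in C_s\text{ unmarked}}\big(1-\mathbb P_x(\operatorname{supp}\hat{\mathbb P}_x)\big),\qquad
\delta(P')=\max_{x\in C_s\text{ marked}}\|P'_x-\mathbb P_x\|_1.
$$

An empty maximum is zero.

**Lemma C.2.** On $\mathcal G$, we have $\varepsilon_s\le3H^2\big(f(P')+\delta(P')+q_s\big)$.

*Proof.* Write $f=f(P')$ and $\delta=\delta(P')$. Let $e_h$ be the maximum of $|Q'-Q^\star|$ over the step-$h$ triples of $C_s$. Then $e_H=0$. Since optimal actions are candidates, $e_h$ also bounds $|V'_h-V_h^\star|$ at the nodes of $C_s$.

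For marked $x$,
$$|Q'(x)-Q^\star(x)|\le|P'_x(V'_{h+1}-V^\star_{h+1})|+|(P'_x-\mathbb P_x)V^\star_{h+1}|\le e_{h+1}+H\delta.$$

For unmarked $x$, each $u\in\operatorname{supp}\hat{\mathbb P}_x$ satisfies $|P'_xV'_{h+1}-V^\star_{h+1}(u)|\le f+e_{h+1}$. The other states have total probability at most $q_s$ under $\mathbb P_x$. Hence
$$|Q'(x)-Q^\star(x)|\le e_{h+1}+f+Hq_s.$$

It follows that $e_h\le H(f+H\delta+Hq_s)$. Every step-$h$ gap in $C_s$ is at most $f+2e_h$, which proves the claim. ∎

### C.3 Bounding the regret

This argument holds for any scheduler and any initial states. Its constants depend only on $S,A,H$.

**Step 1: Reducing to the number of tour episodes.** Episodes after an alarm contribute at most $R_{\mathcal B}(\mathcal M)$. For the others we bound the sum of visited gaps, which is at most $H^2$ per episode. The survey episodes, the episode that triggers an alarm and the event $\mathcal G^c$ together contribute $O(\omega^3n_0)=o(\log^2K)$.

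Every remaining episode starts at some $s$ and stays in $C_s$, so it contributes at most $H\varepsilon_s$. Condition on a value of $\hat{\mathbb P}$ in $\mathcal G$. We may assume $\varepsilon_s>0$, and then $\varepsilon_s\ge\Delta_{\min}$. The number $T_s$ of tour episodes from $s$ satisfies

$$
T_s\le\Lambda n_0+\Lambda\sum_m m\,\mathbb I[\text{test }(s,m)\text{ is passed}].\tag{6}
$$

**Step 2: A broken tie is detected.** For $\omega\ge9H^2$, Lemma C.2 gives

$$f(P^{(m)})+\delta(P^{(m)})+q_s\ge3\varepsilon_s/\omega.\tag{7}$$

We find $m_s$ such that each test with $m\ge m_s$ is passed with probability at most $e^{-\sqrt{m/m_s}}$.

*Case 1: some triple of the MDP is marked.* Put $m_s=\omega^6/\varepsilon_s^2$. Under either setting of $(b,w_m)$, passing requires $f(P^{(m)})\le\omega^2/\sqrt m\le\varepsilon_s/\omega$. It also requires the first $\lceil\sqrt m\rceil$ later samples of every unmarked $x\in C_s$ to lie in $\operatorname{supp}\hat{\mathbb P}_x$.

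If $q_s\ge\varepsilon_s/\omega$, the second requirement has probability at most $e^{-q_s\sqrt m}\le e^{-\sqrt{m/m_s}}$. Otherwise (7) forces $\delta(P^{(m)})\ge\varepsilon_s/\omega$. By Lemma B.1, this has probability at most
$$HSA\,2^Se^{-\omega^4m/(2m_s)}\le e^{-\sqrt{m/m_s}}.$$

*Case 2: no triple is marked.* Put $m_s=(\omega/\varepsilon_s)^{1+\alpha}$. Here $\delta=0$, and passing requires $f=0$. By (7), passing is possible only if $q_s\ge\varepsilon_s/\omega$. It then has probability at most $\exp(-q_sm^{1/(1+\alpha)})\le e^{-\sqrt{m/m_s}}$.

**Step 3: Summing.** The values of $m$ double, so (6) gives $\mathbb E[T_s\mid\hat{\mathbb P}]\le\Lambda n_0+O(\Lambda m_s)$. The first term contributes $O(\Lambda n_0)=o(\log^{p+1}K)$ to the regret. Since $T_s\le K$, the rest contributes

$$O\big(\varepsilon_s\min\{K,\Lambda m_s\}\big).\tag{8}$$

In both cases $m_s\le\omega^6/\varepsilon_s^2$, because $\varepsilon_s\le H\le\omega$. Thus (8) is both $O(\Lambda\omega^6/\Delta_{\min})$ and $O(\sqrt{K\Lambda\omega^6})$.

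In Case 1, Lemma C.1 also bounds (8) by $O(\Lambda\omega^7\mathbb Q^\star/\Delta_{\min})$. In Case 2, it is $O(\Lambda\omega^2/\Delta_{\min}^\alpha)$. Summing over $s$ and using $\Lambda\omega^7=o(\log^pK)$ proves (4).

### C.4 Bounding the switching cost

Fix $\mathcal M$ and $\mu$. Take $K$ so large that every positive gap, variance and trajectory probability is at least $1/\omega$. On $\mathcal G$, the empirical supports are then the true supports. By Lemma C.1, the candidates are exactly the optimal actions and the marked triples are exactly the noisy ones. In particular, no later sample leaves a support.

**Step 1: The survey ends.** From an unfinished node, the current policy has a trajectory of positive probability to a triple with fewer than $n_0$ samples. Each survey episode thus visits such a triple with conditional probability at least $1/\omega$. At most $HSAn_0$ episodes can do so. By Lemma B.2, the survey budget is exceeded with probability at most $e^{-n_0}$.

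For i.i.d. initial states, the same argument applies to every episode played while some state in $\operatorname{supp}\mu$ is unfinished. Outside an event of probability $e^{-n_0}$, all reachable nodes are therefore finished by episode $\omega^3n_0$. From then on, $b=\alpha_{\mathcal M}$.

The scheduler now computes the true constants. Indeed, take any path in $\mathcal M$. At each reachable node, replace every suboptimal action by one fixed optimal action. At each unreachable node, use one fixed action. This preserves optimality and coverage, and it increases neither distance.

**Step 2: The defect is small.** At an unmarked triple, $(P^{(m)}_x-\mathbb P_x)V_{h+1}^\star=0$. Backward induction gives $|Q'-Q^\star|\le H^2\delta(P^{(m)})$ on $C_s$. Hence

$$f(P^{(m)})\le2H^2\delta(P^{(m)})\le\omega\,\delta(P^{(m)}).$$

If $C_s$ has no marked triple, the defect is zero. Otherwise, violating requirement 3 needs $\delta(P^{(m)})>\omega/\sqrt m$. This has probability at most $HSA\,2^Se^{-\omega^2/2}$.

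**Step 3: There are enough samples.** Every traversal contains at most $\omega$ policies. The $j$-th traversal thus ends within $3\omega t_j$ episodes of the start of the first sweep. Test $(s,m)$ occurs after at least $t=\lceil\Lambda m/2\rceil$ such episodes. Let $j\ge1$ be the largest index with $3\omega t_j\le t$, so that $t_{j+1}>t/(3\omega)$. We count covering episodes among the first $t$.

- *Slow case.* Each noisy triple of $D^\star$ is covered at least $t_j\ge t/(3\omega L)$ times. The largest power of two $i\le j$ satisfies $2i\ge j+1$. So every triple of $D^\star$ is covered at least $L^i\ge\sqrt{t/(3\omega)}$ times. In this case $b=1$.

- *Fast case.* Every triple of $D^\star$ is covered at least $t_j\ge(t/(9\omega))^{1/(1+b)}$ times. Each traversal begins with a resting policy, and each rest uses one. So each noisy triple of $D^\star$ is covered at least $t/\omega$ times.

For large $K$, each count is at least $\omega^2$ times the number of samples the test requires. Each covering episode supplies a later sample with probability at least $1/\omega$. By Lemma B.2, a given sample requirement fails with probability at most $e^{-\omega\sqrt{n_0}/8}\le e^{-\omega^2}$.

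**Step 4: Counting switches.** There are $O(\log K)$ tests. For large $K$, all the exceptional events, including $\mathcal G^c$, have total probability at most $e^{-\omega^2/4}$. Outside them there is no alarm.

The survey and the start of the first sweep cost $O(1)$. No switch occurs between sweeps, and sweep $j$ can begin only if $t_j\le K$. In the slow case each sweep costs $\tau_1$, and the $O(\log\log K)$ extended sweeps cost $O(1)$ more each. In the fast case each sweep costs $\tau_2$. Now (5) proves part (b). ∎

## Appendix D. Proof of Theorem 3.3

**Local scheduler.** A finished node at step $H$ keeps one candidate action. Every other finished node runs its own sweeps, measuring time by its own visits since it finished. It uses the slow sequence if candidate actions can lead from it, under $\hat{\mathbb P}$, to a marked candidate triple, including one of its own. Otherwise it uses the $\alpha$-fast sequence.

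Put $c_h=\omega^{2(H-h)}$. In sweep $j$, a node at step $h$ plays each candidate action for $c_ht_j$ visits. It then keeps the last action for $t_{j+1}$ visits. The order of the actions is reversed in the next sweep.

Appendix C.3 proves (4) for this scheduler. The bound on the number of survey episodes and Step 2 of Appendix C.4 hold for arbitrary initial states. It remains to check the sample requirements and count the switches.

**Step 1: Sweeps propagate to later steps.** By Lemma B.2, the following holds with probability at least $1-e^{-\omega^2}$. For every triple $x$, successor $u\in\operatorname{supp}\mathbb P_x$ and $n\ge L$, at least $n/(2\omega)$ of the first $n$ transitions from $x$ after its node finishes lead to $u$.

Say that a node at step $h$ has *level $t$* if it has been visited at least $4Ac_ht$ times since it finished. Its $j$-th traversal ends within
$$\sum_{i\le j}(Ac_h+1)t_i\le4Ac_ht_j$$
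visits. Suppose a node with $h<H$ has level $t\ge L$, and let $t'$ be the largest term of its sequence with $t'\le t$. Then each of its candidate triples has at least $c_ht'$ later samples. Each successor finished no later than the node did. Since then it has received at least
$$c_ht'/(2\omega)\ge4Ac_{h+1}t'$$
visits, so it has level $t'$.

**Step 2: The sample requirements hold.** At test $(s,m)$, the initial node has level $\Lambda m/(4Ac_1)\ge3Lm$. Along any trajectory in $C_s$, slow nodes precede fast nodes. The level is therefore rounded down at most once to the slow sequence, and then at most once to the fast sequence.

The first rounding leaves a level of at least $\max\{3m,L\}$. The second leaves at least $m^{1/(1+\alpha)}$, because the fast sequence satisfies $t_{j+1}\le3t_j^{1+\alpha}$. Marked triples of $C_s$ occur only at slow nodes, so both sample requirements hold. The total exceptional probability is again at most $e^{-\omega^2/4}$.

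**Step 3: Counting switches.** A sweep at $(s,h)$ costs $|\mathcal A_h^\star(s)|-1$, and (5) bounds the number of sweeps. A node with $h<H$ that does not occur in $D^\star$ is visited only in survey episodes. It has at most $\omega^3n_0\le L^2$ visits and hence $O(1)$ sweeps. The survey itself costs $O(1)$. Summing over nodes proves the theorem. ∎

## Appendix E. Proof of Proposition 3.1

A path covering all tied triples must change the action at each node $(s,h)$ of $D^\star$ at least $|\mathcal A_h^\star(s)|-1$ times. Its local length is thus at least $\kappa$. All optimal policies are resting when $D^\star_{\rm noisy}$ is empty. It therefore suffices to construct a path of length at most $\kappa$ that covers $D^\star$.

Start with a policy that is greedy at every node. Consider the nodes with $h<H$ that the current policy reaches and that have an optimal action not yet covered. Choose one with the largest $h$ and switch it to such an action. Repeat until no such node remains. Each node is switched at most $|\mathcal A_h^\star(s)|-1$ times.

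A switch at step $h$ affects reachability only at later steps. At that moment, every reached node at a step between $h+1$ and $H-1$ has all its optimal actions covered. Hence, on termination, every node with $h<H$ that was ever reached has all its optimal actions covered. Induction on $h$ shows that the path covers $D^\star$. ∎

*Remark.* Given an instance of set cover, take $H=3$ and one initial state whose actions are the sets. Each action has reward zero and moves to a uniformly random element of its set. Each element is a state with a unique optimal action, which has reward $1/2$ and then acts as the coin of Section 3.2. All initial actions are tied, and $D^\star_{\rm noisy}$ has one triple per element. For both switching costs, $\tau_1+1$ is the size of a minimum set cover.
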